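\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\Hc}{\check{H}}
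\newcommand{\init}{\mathsf{init}}

\title{R\'enyi Convergence Analysis of DDPM for General Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Zhou and Li showed that $T$ steps of the Denoising Diffusion Probabilistic Model (DDPM) achieve Kullback--Leibler (KL) error $\widetilde O(d\min\{d,L^2\}/T^2)$ on $\mathbb{R}^d$, where $L$ is a non-uniform Lipschitz constant of the score. A KL bound allows the sampler to all but miss the rare parts of the target. R\'enyi divergences rule this out, but the available R\'enyi analysis of DDPM needs globally Lipschitz scores and gives the slower rate $1/T$.

We prove that the unmodified DDPM sampler, with accurate scores and a sub-Gaussian target of polynomial scale, has order-$q$ R\'enyi error
$$\widetilde O\Big(\frac{q\,d\min\{d,\Lb\}}{T^2}\Big)$$
as soon as $T$ exceeds $q\sqrt{d\min\{d,\Lb\}}$ by logarithmic factors. Here $\Lb$ is an exponential-tail version of $L$. It is logarithmic for arbitrary Gaussian mixtures and for product distributions, and the bound $\widetilde O(qd^2/T^2)$ needs no smoothness. For logarithmic $\Lb$ the dependence on $q$, $d$ and $T$ is optimal up to logarithms. The result rests on two further guarantees: a KL bound for every subpopulation of the target, however rare, and a lower bound on the output density that holds at every point and for every target.
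\end{abstract}

\section{Introduction}

A diffusion model is built from two Markov chains:
\begin{itemize}
\item[(1)] a forward chain $X_0\to X_1\to\cdots\to X_T$, which turns a sample $X_0\sim p_{\mathsf{data}}$ on $\mathbb{R}^d$ into almost pure Gaussian noise;
\item[(2)] a backward chain $Y_T\to\cdots\to Y_1$, which starts from Gaussian noise and uses estimated scores to undo the forward chain.
\end{itemize}
The standard stochastic backward chain is the DDPM sampler of \citet{ho}. Its error under weak assumptions on the target has been studied since \citet{chen23}. With accurate scores and a moment bound, \citet{benton} obtained the rate $\widetilde O(d/T)$ in KL divergence, \citet{liyan} obtained $\widetilde O(d/T)$ in total variation (TV), and \citet{jain} obtained $\widetilde O(d^2/T^2)$ in KL divergence. The starting point of this paper is the theorem of \citet{jzl}:
\begin{align}\label{eq:source}
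\KL(p_{X_1}\Vert p_{Y_1})\lesssim \frac{d\min\{d,L^2\}\log^4T}{T^2}+\varepsilon_{\mathsf{score}}^2\log T .
\end{align}
Here $L$ bounds the rescaled Jacobian of the score with high probability, and $\varepsilon_{\mathsf{score}}$ is the mean-square score error.

Later work has reduced the number of score queries by changing the algorithm. \citet{fors} use rejection sampling to reach $\widetilde O(\sqrt{dL})$ queries with polylogarithmic dependence on the accuracy. \citet{settling} and \citet{wangzhang} use adaptive predictor--corrector schemes to reach $\widetilde O(\sqrt d)$ queries without smoothness.

All of these guarantees control an average error, such as TV, Hellinger or KL. They say little about rare events. For example, a KL error of $\epsilon^2$ is compatible with shrinking an event of probability $\epsilon^2/100$ by a factor $e^{50}$. The R\'enyi divergence $\Ren_q$ of order $q>1$ detects such losses. The only R\'enyi analysis of DDPM that we know is that of \citet{liu}. For sub-Gaussian targets with globally $\widetilde L$-Lipschitz scores, and a closely related discretization, they need $\widetilde O(q^3\widetilde L^2d/\epsilon^2)$ steps to reach a small R\'enyi error $\epsilon^2$. This leaves the following question.

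\begin{itemize}
\item[] \emph{Does the $1/T^2$ rate of DDPM, with its $\sqrt d$ iteration complexity, persist in R\'enyi divergence when the scores are not globally Lipschitz?}
\end{itemize}

\paragraph{Main contributions.} The answer is yes. The formal statements appear in Section~\ref{sec:theory}.

\begin{theorem*}[Informal]
Let the target be sub-Gaussian at a scale polynomial in $T$, and let $\Lb$ be its non-uniform Lipschitz constant in the sense of Definition~\ref{def:L}. With sufficiently accurate scores, DDPM satisfies
$$\Ren_q(p_{X_1}\Vert p_{Y_1})=\widetilde O\Big(\frac{q\,d\min\{d,\Lb\}}{T^2}\Big)$$
for all orders $q\ge1$ up to $T/\sqrt{d\min\{d,\Lb\}}$, ignoring logarithmic factors.
\end{theorem*}

\begin{enumerate}
\item {\bf Optimal R\'enyi rate for common distributions.} For Gaussian mixtures with arbitrary covariances, product distributions and log-concave distributions, $\Lb$ is at most logarithmic. Then $\widetilde O(\sqrt{qd}/\epsilon)$ steps give $\Ren_q\le\epsilon^2$, for any $\epsilon\le q^{-1/2}$. The earlier bound scales as $q^3d/\epsilon^2$. We also prove a matching lower bound.
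\item {\bf A R\'enyi rate without smoothness.} Every target supported in a ball of polynomial radius has $\Ren_q=\widetilde O(qd^2/T^2)$ in this range of $q$. In particular, the general $d^2/T^2$ rate in \eqref{eq:source} holds in $\chi^2$-divergence.
\item {\bf Guarantees for rare events.} Every event $A$ satisfies $\PP(Y_1\in A)\ge e^{-\epsilon}\,\PP(X_1\in A)^{1+\epsilon}$ with $\epsilon=\widetilde O(\sqrt{d\Lb}/T)$. We also bound the output density from below at every point.
\end{enumerate}

\paragraph{Relation to earlier techniques.} Steering an auxiliary process so that it meets another process at a prescribed time is the shifted Girsanov method of \citet{atw}. \citet{ac} developed it into a tool for discretization analysis. The martingale cancellation among the one-step errors of a diffusion sampler was used by \citet{beyler} in Wasserstein distance. Lemma~\ref{lem:V} extends to subpopulations an estimate that underlies \citet{benton}. Theorem~\ref{thm:general} starts from the variational bound of \citet{ho}, whose pointwise continuous-time form was studied by \citet{kong}; density comparisons on a typical set appear in \citet{liyan}. The new steps here are the control of these quantities under conditioning on an arbitrarily rare event, a way to use a high-probability Jacobian bound off the true trajectory (Lemma~\ref{lem:transfer}), and a convexity argument that bounds the discretization error of the variational bound at every point.

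\paragraph{Paper organization.} Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:analysis} proves Theorems~\ref{thm:renyi} and~\ref{thm:sub}. The appendices contain all remaining proofs.

\section{Preliminary}\label{sec:prelim}

\paragraph{The forward process.} Given $\alpha_1,\dots,\alpha_T\in(0,1)$ and independent standard Gaussian vectors $Z_k$, let
$$X_0\sim p_{\mathsf{data}},\qquad X_k=\sqrt{\alpha_k}\,X_{k-1}+\sqrt{1-\alpha_k}\,Z_k,\qquad \ab_k=\prod_{i\le k}\alpha_i .$$
We also use the continuous process $x_t=X_0+W_t$, where $W$ is an independent Brownian motion. Its density is $p_t$. With $t_k=(1-\ab_k)/\ab_k$, the vector $X_k/\sqrt{\ab_k}$ has the law of $x_{t_k}$.

\paragraph{Score functions.} Let $s_k^\star=\nabla\log p_{X_k}$, and let $s_k$ be a measurable estimate of it. For the continuous process put
$$S_t=\nabla\log p_t,\qquad H_t=\nabla^2\log p_t,\qquad Q_t(x)=\E\big[\|W_t\|^2/t\mid x_t=x\big].$$
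Let $\Sigma_t(x)\succeq0$ be the covariance of $W_t/\sqrt t$ given $x_t=x$. Tweedie's formulas give
\begin{align}\label{eq:tweedie}
tH_t=\Sigma_t-I_d,\qquad Q_t=t\|S_t\|^2+\tr\,\Sigma_t .
\end{align}
When the argument is omitted, these functions are evaluated at $x_t$. By Jensen's inequality $\E e^{Q_t/4}\le2^{d/2}$, so
\begin{align}\label{eq:Qtail}
\PP(Q_t>2d+4v)\le e^{-v}\qquad\text{for all }v\ge0 .
\end{align}

\paragraph{DDPM sampler and learning rate schedule.} We use the sampler and the schedules of \citet{jzl}. With fresh standard Gaussian vectors $Z_k'$,
\begin{align}\label{eq:ddpm}
Y_T\sim\mathcal N(0,I_d),\qquad Y_{k-1}=\frac{Y_k+(1-\alpha_k)s_k(Y_k)+\sqrt{1-\alpha_k}\,Z_k'}{\sqrt{\alpha_k}},\qquad k=T,\dots,2 .
\end{align}
For fixed constants $c_0\ge2$ and $c_1>0$, we assume throughout that
\begin{align}\label{eq:schedule}
\ab_T\le T^{-c_0},\qquad 1-\alpha_1\le T^{-c_0},\qquad \ab_{k-1}-\ab_k\le h\,\ab_k(1-\ab_k)\quad(2\le k\le T),
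\end{align}
where $h=c_1\log T/T$. Put $\eta_k=t_k-t_{k-1}=(1-\alpha_k)/\ab_k$ and $\widehat S_k(y)=\sqrt{\ab_k}\,s_k(\sqrt{\ab_k}\,y)$. The rescaled iterates $y_k=Y_k/\sqrt{\ab_k}$ obey
\begin{align}\label{eq:em}
y_T\sim\gamma\coloneqq\mathcal N(0,(1+t_T)I_d),\qquad y_{k-1}=y_k+\eta_k\widehat S_k(y_k)+\sqrt{\eta_k}\,Z_k' .
\end{align}
For $T$ large, \eqref{eq:schedule} implies
\begin{align}\label{eq:grid}
\eta_k\le ht_k,\qquad 1\le\log(t_T/t_1)\le2c_1\log T .
\end{align}

\paragraph{Notation.} For $q>1$ let $\Ren_q(p\Vert p')=\frac1{q-1}\log\E_p[(p/p')^{q-1}]$, and let $\Ren_1=\KL$. This quantity is nondecreasing in $q$, and $\Ren_2=\log(1+\chi^2)$. We identify distributions with their densities. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $c_0$ and $c_1$, and $T$ is always larger than such a constant. The notation $\widetilde O$ hides logarithmic factors.

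\section{Main theory}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:tail}
For some $c_R\in[0,c_0-2]$, we have $\E\exp(\|X_0\|^2/T^{c_R})\le2$.
\end{assumption}

Among our theorems, only Theorem~\ref{thm:renyi} uses this assumption, and some sub-Gaussian condition is necessary there. Indeed, exact scores grow at most linearly, so $Y_1$ is sub-Gaussian. If $\Ren_q(p_{X_1}\Vert p_{Y_1})$ is finite for some $q>1$, then H\"older's inequality makes $X_1$ sub-Gaussian too.

\begin{definition}[Non-uniform Lipschitz constants]\label{def:L}
For $\delta\in(0,1)$, let $L(\delta)$ be the least $L\ge1$ such that $\PP(t\|H_t(x_t)\|_\op>L)\le\delta$ for all $t>0$. Define
$$L_u=L\big((e^uT)^{-50}\big)\quad(u\ge0),\qquad \Lb=\sup_{u\ge0}\frac{L_u}{1+u}.$$
\end{definition}

The constant in \eqref{eq:source} is $L(d^{-4})$. Constants indexed by a failure probability also appear in \citet{fors}. If $t\|H_t(x_t)\|_\op$ has an exponential tail at scale $\lambda\ge1$ for all $t$, then $\Lb\lesssim\lambda\log T$. The following examples are proved in Appendix~\ref{app:examples}. They include all the examples of \citet{jzl}.

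\begin{example}\label{ex:all}
Every distribution has $L(\delta)\le2d+4\log(1/\delta)$, so $\Lb\lesssim d+\log T$.
\end{example}

\begin{example}\label{ex:lc}
A log-concave distribution has $\Lb=1$.
\end{example}

\begin{example}\label{ex:gmm}
A mixture of $N$ Gaussians with arbitrary weights, means and covariances (possibly singular) has $L(\delta)\le1+16\log(N/\delta)$, so $\Lb\lesssim\log(NT)$.
\end{example}

\begin{example}\label{ex:prod}
A distribution with independent coordinates has $L(\delta)\le2+4\log(d/\delta)$, so $\Lb\lesssim\log(dT)$.
\end{example}

A guarantee on a rare event must involve the score error on sets of small probability. We measure it as follows.

\begin{definition}[Score error]\label{def:score}
For $u\ge0$ let
$$\varepsilon_u^2=\frac1T\sum_{k=2}^T(1-\ab_k)\sup_{\mu\le e^{2u+1}p_{X_k}}\E_\mu\|s_k-s_k^\star\|^2,\qquad \overline\varepsilon^2=\sup_{u\ge0}\frac{\varepsilon_u^2}{1+u},$$
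where $\mu$ ranges over probability measures.
\end{definition}

Taking $\mu=p_{X_k}$ in place of the supremum gives the usual weighted mean-square error $\varepsilon_{\mathsf{score}}^2$, and $\varepsilon_0^2\le e\,\varepsilon_{\mathsf{score}}^2$. If $\E\exp(\|s_k(X_k)-s_k^\star(X_k)\|^2/a_k^2)\le2$ for each $k$, then Jensen's inequality gives $\overline\varepsilon^2\le\frac2T\sum_k(1-\ab_k)a_k^2$. No continuity of $s_k$ is required.

\subsection{Theory}\label{sec:theory}

\begin{theorem}[R\'enyi convergence]\label{thm:renyi}
Suppose that Assumption~\ref{ass:tail} holds, and put
$$\varepsilon^2=\frac{d\,\Lb\log^4T}{T^2}+\overline\varepsilon^2\log T .$$
For every $q\ge1$ with $(q+\log T)\,\varepsilon\le c$, the sampler \eqref{eq:ddpm} satisfies
\begin{align}\label{eq:renyi}
\Ren_q(p_{X_1}\Vert p_{Y_1})\le Cq\,\varepsilon^2 .
\end{align}
Under the same condition, every Borel set $A$ satisfies
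\begin{align}\label{eq:events}
\PP(Y_1\in A)\ge e^{-C\varepsilon}\,\PP(X_1\in A)^{1+C\varepsilon}.
\end{align}
\end{theorem}

Example~\ref{ex:all} allows us to replace $\Lb$ by $\min\{\Lb,d+\log T\}$, which gives the informal theorem. For logarithmic $\Lb$ and fixed $q$, the theorem applies once $T$ is about $\sqrt d$.

Theorem~\ref{thm:renyi} follows from the next two results, which hold for every target. Call a probability measure $\nu$ a \emph{subpopulation of level $u$} if $\nu\le e^up_{X_1}$. Examples are a mixture component of weight $e^{-u}$, and $p_{X_1}$ conditioned on an event of probability $e^{-u}$. Write
$$\init(\nu)=\ab_T\big(d+\E_{X\sim\nu}\|X\|^2\big).$$

\begin{theorem}[Subpopulations]\label{thm:sub}
Let $u\ge0$ satisfy $L_u(d+uL_u)\log^6T\le c(1+u)T^2$, and put
$$\mathcal E_u=\frac{L_u(d+uL_u)\log^4T}{T^2}+\varepsilon_u^2\log T .$$
Then every subpopulation $\nu$ of level $u$ satisfies
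$$\KL(\nu\Vert p_{Y_1})\le\KL(\nu\Vert p_{X_1})+C\big(\mathcal E_u+\sqrt{u\,\mathcal E_u}\big)+\init(\nu).$$
\end{theorem}

\begin{theorem}[No smoothness]\label{thm:general}
\emph{(a)} For every $u\ge0$, every subpopulation $\nu$ of level $u$ satisfies
$$\KL(\nu\Vert p_{Y_1})\le\KL(\nu\Vert p_{X_1})+C\Big(\frac{(d+u)\log^2T}{T}+\varepsilon_u^2\log T+\sqrt{u\,\varepsilon_u^2\log T}\Big)+\init(\nu).$$
\emph{(b)} Let $\iota(x)=-\log\big((2\pi(1-\alpha_1))^{d/2}p_{X_1}(x)\big)\ge0$. With exact scores, every $x\in\mathbb{R}^d$ satisfies
$$p_{Y_1}(x)\ge p_{X_1}(x)\exp\Big(-\frac{C(d+\iota(x))\log^2T}{T}-\ab_T(d+\|x\|^2)\Big).$$
\end{theorem}

\begin{remark}[Comparison of hypotheses]
Theorem~\ref{thm:renyi} draws a stronger conclusion than \eqref{eq:source} from tail versions of its three hypotheses. Theorem~\ref{thm:sub} interpolates between the two settings. At $u=0$ it has the form of \eqref{eq:source}, with $L_0$ in place of $\min\{d,L^2\}$, and it involves only a second moment and the mean-square score error. It does not formally contain \eqref{eq:source}, because $L_0=L(T^{-50})$ is a higher quantile than $L(d^{-4})$ and we require $T\gtrsim\sqrt{dL_0}\log^3T$. Remark~\ref{rem:upgrade} gives a R\'enyi bound in terms of $L(d^{-4})$ itself for larger $T$.
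\end{remark}

The last theorem shows that the rates are sharp and that the order of the two arguments in \eqref{eq:renyi} matters. Part (a) adapts the Gaussian computation of \citet[Theorem 2]{jzl}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let the scores be exact.

\emph{(a)} If $p_{\mathsf{data}}=\mathcal N(0,I_d)$, then $\Ren_q(p_{X_1}\Vert p_{Y_1})\ge cqd/T^2$ for $1\le q\le T$, and $p_{Y_1}(0)\le e^{-cd/T}p_{X_1}(0)$.

\emph{(b)} If $d=1$ and $p_{\mathsf{data}}$ is uniform on $\{-1,1\}$, then for every $q>1$,
$$\Ren_q(p_{Y_1}\Vert p_{X_1})\ge\frac{T^{c_0}}{16}-\frac{Cq}{q-1}\,T\log T .$$
\end{theorem}

Thus the reverse divergence can tend to infinity while \eqref{eq:renyi} holds. Theorems~\ref{thm:general} and~\ref{thm:lower} are proved in Appendices~\ref{app:general} and~\ref{app:lower}.

\section{Analysis}\label{sec:analysis}

Steps 1--3 prove Theorem~\ref{thm:sub}, and Step 4 deduces Theorem~\ref{thm:renyi}. We work in the rescaled coordinates, which leaves all divergences unchanged. Let $p=p_{t_1}$, let $\widehat p$ be the density of $y_1$ in \eqref{eq:em}, and let $\ell=\log(p/\widehat p)$. We keep the name $\nu$ for the rescaled subpopulation, and $\init(\nu)$ keeps its original value. Since
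$$\KL(\nu\Vert\widehat p)=\KL(\nu\Vert p)+\E_\nu\ell,$$
our task is to bound $\E_\nu\ell$. We may assume that $\init(\nu)$ and $\varepsilon_u$ are finite.

From now on time runs downward from $t_T$ to $t_1$, with filtration $\mathcal F_t=\sigma(x_s:t\le s\le t_T)$. An integral $\int_a^b\cdot\dd B$ is an It\^o integral taken from $b$ down to $a$, and $\mathrm{d}t$ is positive Lebesgue measure. Time integrals without limits are over $[t_1,t_T]$. By time reversal and It\^o's formula, there is a Brownian motion $B$ for this filtration such that, for $t\le t'$,
\begin{align}\label{eq:sde}
x_t-x_{t'}=\int_t^{t'}(S_s\dd s+\mathrm{d}B_s),\qquad S_t-S_{t'}=\int_t^{t'}H_s\dd B_s .
\end{align}

Define $\PP_\nu=(\nu/p)(x_{t_1})\cdot\PP$, so that $\PP_\nu\le e^u\PP$. Under $\PP_\nu$, the path is a Brownian motion in increasing time started from $x_{t_1}\sim\nu$. Its marginals are $\nu_t=\nu*\mathcal N(0,(t-t_1)I_d)$. Let $b_t=\nabla\log(\nu_t/p_t)(x_t)$. Time reversal under $\PP_\nu$ and de Bruijn's identity $\frac{\mathrm d}{\mathrm dt}\KL(\nu_t\Vert p_t)=-\frac12\E_\nu\|b_t\|^2$ give
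\begin{align}\label{eq:b}
\mathrm{d}B_t=\mathrm{d}B^\nu_t+b_t\dd t,\qquad \E_\nu\int\|b_t\|^2\dd t\le2u,
\end{align}
where $B^\nu$ is a $\PP_\nu$-Brownian motion. By \eqref{eq:Qtail},
\begin{align}\label{eq:Qnu}
(\E_\nu Q_t^2)^{1/2}\lesssim d+u .
\end{align}

\paragraph{Step 1. steering the sampler onto the reverse process.}
Let $U$ be progressively measurable with $\int\|U_t\|^2\dd t<\infty$ almost surely. Call $U$ \emph{admissible} if the recursion
$$z_T=x_{t_T},\qquad z_{k-1}=z_k+\eta_k\widehat S_k(z_k)+\int_{t_{k-1}}^{t_k}(U_t\dd t+\mathrm{d}B_t)$$
ends at $z_1=x_{t_1}$. Put
$$\Lambda(U)=\int U_t\cdot\mathrm{d}B_t+\frac12\int\|U_t\|^2\dd t,\qquad I=\log\frac{p_{t_T}}{\gamma}(x_{t_T}).$$

\begin{lemma}\label{lem:change}
Every admissible $U$ satisfies $e^{-\ell(x_{t_1})}\ge\E[e^{-I-\Lambda(U)}\mid x_{t_1}]$ almost surely. Moreover $\E_\nu I\le\init(\nu)$.
\end{lemma}

One admissible control keeps $z_k=x_{t_k}$ for all $k$:
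\begin{align}\label{eq:U0}
U^\circ_t=S_t-\widehat S_k(x_{t_k}),\qquad t\in(t_{k-1},t_k].
\end{align}
Its cost is of order $d/T$, so we use it only on a rare event. We now build a cheaper control, which corrects each error gradually.

Write $L=L_u$ and $m=u+\log T$. Let $\Ht_t(x)=H_t(x)$ if $t\|H_t(x)\|_\op\le L$ and $Q_t(x)\le2d+200m$, and let $\Ht_t(x)=0$ otherwise. Put $\Hc_t=H_t-\Ht_t$. By \eqref{eq:tweedie}, the nuclear norm of $tH_t$ is at most $d+Q_t$. Also $\PP(\Hc_t\ne0)\le2e^{-50m}$, and the hypothesis of Theorem~\ref{thm:sub} gives $d\le(1+u)T^2\le e^{2m}$. Hence
\begin{align}\label{eq:trunc}
t\|\Ht_t\|_\op\le L,\qquad t^2\|\Ht_t\|_\Fr^2\lesssim L(d+m),\qquad \big(\E\,t^4\|\Hc_t\|_\Fr^4\big)^{1/2}\lesssim e^{-8m}.
\end{align}
The last bound follows from Cauchy--Schwarz, since $\E(d+Q_t)^8\lesssim d^8$.

For $t\in(t_{k-1},t_k]$, define a lag and a window length by
$$\omega(t)=t-t_{k-1},\qquad w(t)=\min\Big\{\frac t{2L},\,t-t_1\Big\},$$
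and define the adapted processes
$$\xi_t=\int_t^{t_k}\Ht_s\dd B_s,\qquad \rho_t=\int_t^{t_k}\Hc_s\dd B_s,\qquad g_t=\int_t^{t_T}\frac{\ind\{s-t<w(s)\}}{w(s)}\,\omega(s)\Ht_s\dd B_s .$$
Thus $S_t=S_{t_k}+\xi_t+\rho_t$. The process $g$ spreads the error made at time $s$ evenly over the following window of length $w(s)$. By the stochastic Fubini theorem,
\begin{align}\label{eq:D}
D_k\coloneqq\int_{t_k}^{t_T}(g_t-\xi_t)\dd t=-\int_{t_k}^{t_T}a_k(s)\Ht_s\dd B_s,\qquad a_k(s)=\Big(1-\frac{s-t_k}{w(s)}\Big)_+\omega(s).
\end{align}
We have $D_T=0$. We also have $D_1=0$, because $w(s)\le s-t_1$. Therefore the control
$$U_t=g_t+\rho_t+\Delta_k,\qquad \Delta_k=S_{t_k}(x_{t_k})-\widehat S_k(x_{t_k}+D_k),\qquad t\in(t_{k-1},t_k],$$
is admissible, with $z_k=x_{t_k}+D_k$.

\paragraph{Step 2. bounding the discretization and estimation errors.}
The first lemma bounds the quadratic variation of the score along a subpopulation. It matters that $u$ enters additively: a bound of order $ud$ would not give the range of $T$ in Theorem~\ref{thm:renyi}.

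\begin{lemma}\label{lem:V}
Under the hypothesis of Theorem~\ref{thm:sub},
$$V\coloneqq\int t\,\E_\nu\|\Ht_t\|_\Fr^2\dd t\lesssim(d+m)\log T+uL .$$
\end{lemma}

\begin{lemma}\label{lem:energy}
Under the hypothesis of Theorem~\ref{thm:sub},
$$\E_\nu\int\big(\|g_t\|^2+\|\rho_t\|^2\big)\dd t+\sum_{k=2}^T\frac{\eta_kL^2}{t_k^2}\,\E_\nu\|D_k\|^2\lesssim\frac{L(d+uL)\log^4T}{T^2}.$$
\end{lemma}

The term $\Delta_k$ involves the score away from the true trajectory, where Definitions~\ref{def:L} and~\ref{def:score} give no direct control. The next lemma shows that, on a likely event, the displaced points have laws dominated by the true marginal.

\begin{lemma}\label{lem:transfer}
Under the hypothesis of Theorem~\ref{thm:sub}, there are events $\Omega_k\in\mathcal F_{t_k}$, $2\le k\le T$, such that $\PP(\Omega_k^{\rm c})\lesssim e^{-8m}$ and $\|D_k\|^2\le2(1+u)t_k$ on $\Omega_k$. Moreover, for every $\theta\in[0,1]$ and measurable $\varphi\ge0$,
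$$\E_\nu\big[\ind_{\Omega_k}\varphi(x_{t_k}+\theta D_k)\big]\le e^{2u+1}\,\E\varphi(x_{t_k}).$$
\end{lemma}

Let $e_k=\widehat S_k-S_{t_k}$. Then
$$-\Delta_k=\int_0^1(\Ht_{t_k}+\Hc_{t_k})(x_{t_k}+\theta D_k)\,D_k\dd\theta+e_k(x_{t_k}+D_k).$$
Lemma~\ref{lem:transfer} and \eqref{eq:trunc} give
$$\E_\nu\big[\ind_{\Omega_k}\|\Delta_k\|^2\big]\lesssim\frac{L^2}{t_k^2}\E_\nu\|D_k\|^2+\frac{(1+u)e^{2u-8m}}{t_k}+\sup_{\mu\le e^{2u+1}p_{t_k}}\E_\mu\|e_k\|^2 .$$
For the last term, note that a sub-probability measure below $e^{2u+1}p_{t_k}$ can be increased to a probability measure with the same upper bound. Next, $\eta_k\le ht_k$ and $t_k\|e_k(y)\|^2=(1-\ab_k)\|(s_k-s_k^\star)(\sqrt{\ab_k}\,y)\|^2$. So the last terms, weighted by $\eta_k$, sum to at most $c_1\varepsilon_u^2\log T$.

Let $\widetilde U_t=g_t+\rho_t+\ind_{\Omega_k}\Delta_k$ on $(t_{k-1},t_k]$, and let $\Omega=\bigcap_k\Omega_k$. The process $\widetilde U$ is adapted, and $\Lambda(\widetilde U)=\Lambda(U)$ on $\Omega$. By Lemmas~\ref{lem:energy} and~\ref{lem:transfer},
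\begin{align}\label{eq:good}
\E_\nu\int\|\widetilde U_t\|^2\dd t\lesssim\mathcal E_u,\qquad \PP_\nu(\Omega^{\rm c})\lesssim Te^{u-8m}\le T^{-7}.
\end{align}

For the control \eqref{eq:U0} we have $\|U_t^\circ\|^2\lesssim(Q_t+Q_{t_k})/t+\|e_k(x_{t_k})\|^2$. Using \eqref{eq:Qnu}, Cauchy--Schwarz and $(d+u)\log T\le T^2\mathcal E_u$, we obtain
\begin{align}\label{eq:bad}
\E_\nu\int\|U_t^\circ\|^2\dd t\lesssim T^2\mathcal E_u,\qquad \E_\nu\Big[\ind_{\Omega^{\rm c}}\int\|U^\circ_t\|^2\dd t\Big]\lesssim\frac{(d+u)\log T}{T^{7/2}}+\varepsilon_u^2\log T\lesssim\mathcal E_u .
\end{align}

\paragraph{Step 3. combining the two controls.}
Average the inequalities of Lemma~\ref{lem:change} for $U$ and $U^\circ$ with weights $1-T^{-2}$ and $T^{-2}$. After dropping nonnegative terms,
$$e^{-\ell(x_{t_1})}\ge\E\Big[(1-T^{-2})\,\ind_\Omega\,e^{-I-\Lambda(\widetilde U)}+T^{-2}\,\ind_{\Omega^{\rm c}}\,e^{-I-\Lambda(U^\circ)}\,\Big|\,x_{t_1}\Big].$$
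The measures $\PP$ and $\PP_\nu$ have the same conditional law given $x_{t_1}$. Jensen's inequality therefore yields
\begin{align}\label{eq:combine}
\E_\nu\ell\le\init(\nu)+\E_\nu[\ind_\Omega\Lambda(\widetilde U)]+\E_\nu[\ind_{\Omega^{\rm c}}\Lambda(U^\circ)]+2T^{-2}+2\PP_\nu(\Omega^{\rm c})\log T .
\end{align}
Let $(A,U')$ be either $(\Omega,\widetilde U)$ or $(\Omega^{\rm c},U^\circ)$, and put $\Xi=\int\|U'_t\|^2\dd t$. The integral $\int U'\cdot\mathrm{d}B^\nu$ is centered under $\PP_\nu$, so its integrals over $\Omega$ and $\Omega^{\rm c}$ have the same absolute value. By \eqref{eq:b} and Cauchy--Schwarz,
$$\E_\nu[\ind_A\Lambda(U')]\le\sqrt{\PP_\nu(\Omega^{\rm c})\,\E_\nu\Xi}+\sqrt{2u\,\E_\nu[\ind_A\Xi]}+\tfrac12\E_\nu[\ind_A\Xi].$$
By \eqref{eq:good}, \eqref{eq:bad} and $\mathcal E_u\ge T^{-2}$, the right side is $O(\mathcal E_u+\sqrt{u\mathcal E_u})$ in both cases. Substituting into \eqref{eq:combine} proves Theorem~\ref{thm:sub}.

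\paragraph{Step 4. passing from subpopulations to R\'enyi divergence.}
Assume the hypotheses of Theorem~\ref{thm:renyi}. We claim that
\begin{align}\label{eq:claim}
\KL(p\Vert\widehat p)\lesssim\varepsilon^2,\qquad\text{and}\qquad \E_\nu\ell\le C_1\varepsilon(1+u)\quad\text{for all }u\ge0\text{ and all }\nu\text{ of level }u .
\end{align}
By Jensen's inequality, Assumption~\ref{ass:tail} and $\PP_\nu\le e^u\PP$, we have $\E_\nu\|X_0\|^2\le T^{c_R}(1+u)$. Similarly $\E_\nu\|W_{t_1}\|^2/t_1\lesssim d+u$. Hence $\init(\nu)\lesssim(d+u)/T^2\le\varepsilon^2(1+u)$. Also $\varepsilon_u^2\log T\le\varepsilon^2(1+u)$. There are now two cases.

\begin{itemize}
\item Suppose that $u=0$ or $1+u\le\sqrt{d/\Lb}$. Then $L_u(d+uL_u)\le2d\Lb(1+u)$. Since $\varepsilon\log T\le c$, Theorem~\ref{thm:sub} applies, with $\mathcal E_u\lesssim\varepsilon^2(1+u)$. This gives the second part of \eqref{eq:claim}, and the first part at $u=0$.
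\item Otherwise $d\le\sqrt{d\Lb}\,(1+u)$, so $(d+u)\log^2T/T\lesssim\varepsilon(1+u)$. Theorem~\ref{thm:general}(a) gives the second part of \eqref{eq:claim}.
\end{itemize}

Apply \eqref{eq:claim} to $\nu=p(\cdot\mid A)$ with $u=\log(1/p(A))$. Data processing gives $\log(1/\widehat p(A))\le\KL(\nu\Vert\widehat p)=u+\E_\nu\ell$, which is \eqref{eq:events}. The choice $A=\{\ell>a\}$ gives $a\le C_1\varepsilon(1+u)$, that is,
\begin{align}\label{eq:elltail}
p(\ell>a)\le\exp\Big(1-\frac a{C_1\varepsilon}\Big)\qquad\text{for all }a\ge0 .
\end{align}

The case $q=1$ of \eqref{eq:renyi} is in \eqref{eq:claim}, so let $\lambda=q-1>0$. For $c$ small we have $\lambda\le1/(2C_1\varepsilon)$, and \eqref{eq:elltail} gives $\E_p[\ell_+^2e^{\lambda\ell}]\lesssim\varepsilon^2$. For every real $z$,
$$e^{\lambda z}\le1+\lambda z+\lambda^2(e^{-z}-1+z)+\lambda^2z_+^2e^{\lambda z}.$$
For $z\le0$ this holds because $e^{\lambda z}-1-\lambda z\le\lambda^2z^2/2$ and $z^2/2\le e^{-z}-1+z$. For $z>0$ it is Taylor's theorem. Since $\E_pe^{-\ell}=1$ and $\E_p\ell=\KL(p\Vert\widehat p)$, we get
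$$\E_pe^{\lambda\ell}\le1+C(\lambda+\lambda^2)\varepsilon^2 .$$
Taking logarithms and dividing by $\lambda$ proves \eqref{eq:renyi}. \qed

\begin{remark}\label{rem:upgrade}
Suppose that the scores are exact, that Assumption~\ref{ass:tail} holds, and that $T\ge Cq(d+\log T)\log^2T$ with $C$ large. Applying Theorem~\ref{thm:general}(a) to the sets $\{\ell>a\}$ gives $p(q\ell>z)\le T^{-10}e^{-2z}$ for $z\ge1$. On $\{q\ell\le1\}$ we have $e^{\lambda\ell}-1-\lambda\ell\lesssim\lambda^2(e^{-\ell}-1+\ell)$. On the complement, the left side is at most $(\lambda/q)^2(q\ell)^2e^{q\ell}$. Therefore
$$\Ren_q(p_{X_1}\Vert p_{Y_1})\lesssim q\,\KL(p_{X_1}\Vert p_{Y_1})+T^{-10}.$$
In this range every KL bound for DDPM, including \eqref{eq:source} with its own constant $L$, becomes a R\'enyi bound.
\end{remark}

\section{Discussion}

We have shown that the $1/T^2$ rate of DDPM holds in R\'enyi divergence without global smoothness. With accurate scores, the number of steps that makes the sampler accurate on average also prevents it from suppressing rare parts of the target. The rate is optimal up to logarithms when $\Lb$ is logarithmic.

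Several questions are not addressed here. Our lower bound does not establish the optimality of the dependence on $\Lb$. We do not treat orders $q$ larger than $1/\varepsilon$. Theorem~\ref{thm:lower}(b) rules out a general bound on the reverse divergence, but leaves room for two-sided relative errors on moderately rare events. Finally, it would be useful to know whether the faster samplers of \citet{fors} and \citet{settling} admit similar guarantees.

\appendix

\section{Proof of Lemma~\ref{lem:change}}

We use Girsanov's theorem in the following form. Let $B$ be a Brownian motion, let $\zeta$ be measurable at the initial time, and let $U$ be progressively measurable with $\int\|U\|^2<\infty$ almost surely. Then every measurable functional $F\ge0$ satisfies
\begin{align}\label{eq:girsanov}
\E\Big[F\Big(\zeta,B+\int U\Big)\,e^{-\int U\cdot\mathrm{d}B-\frac12\int\|U\|^2}\Big]\le\E F(\zeta,B),
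\end{align}
where $B+\int U$ is the path $B$ with the drift $U$ added. To see this, stop $U$ when $\int\|U\|^2$ reaches $n$. Girsanov's theorem gives equality for the stopped process. Restrict the left side to the event that no stopping occurs, and let $n\to\infty$.

Take $\zeta=x_{t_T}$ and a measurable $\varphi\ge0$. Let $F(\zeta,B)$ be $(\gamma/p_{t_T})(\zeta)$ times the value of $\varphi$ at the output of \eqref{eq:em}, started at $\zeta$ and driven by the increments of $B$. For admissible $U$, \eqref{eq:girsanov} reads
$$\E\big[\varphi(x_{t_1})e^{-I-\Lambda(U)}\big]\le\E_{\widehat p}\,\varphi=\E\big[\varphi(x_{t_1})e^{-\ell(x_{t_1})}\big].$$
Since $\varphi$ is arbitrary, the first claim follows.

For the second claim, $\E_\nu I\le\KL(\nu_{t_T}\Vert\gamma)$. Put $r=(1+t_1)/(1+t_T)=\ab_T/\alpha_1\le\min\{1/2,2\ab_T\}$. For a starting point $x=X/\sqrt{\alpha_1}$,
\begin{align}\label{eq:initpoint}
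\KL\big(\mathcal N(x,(t_T-t_1)I_d)\,\Vert\,\gamma\big)=\frac{r\|X\|^2}2+\frac d2\big(-r-\log(1-r)\big)\le\ab_T(d+\|X\|^2).
\end{align}
Convexity of the KL divergence completes the proof.

\section{Proof of Lemma~\ref{lem:V}}

Let $S_t^\nu=\nabla\log\nu_t(x_t)=S_t+b_t$ and $\mathcal I(t)=\E_\nu\|S_t^\nu\|^2$. For $t_1<t<t'$ we have $\E_\nu[S_t^\nu\mid x_{t'}]=S^\nu_{t'}$. This fact and \eqref{eq:Qnu} give
\begin{align}\label{eq:fisher}
\E_\nu\|S_t^\nu-S_{t'}^\nu\|^2=\mathcal I(t)-\mathcal I(t'),\qquad t\,\mathcal I(t)\lesssim d+u+t\,\E_\nu\|b_t\|^2 .
\end{align}
Fix $\phi\in(0,1)$. Let $\tau_0<\dots<\tau_n$ be those points $\tau_j=t_1e^{(j+\phi)/L}$, $j\ge0$, that are at most $t_T$. Then $n\lesssim L\log T$. By \eqref{eq:trunc}, the two end intervals $[t_1,\tau_0]$ and $[\tau_n,t_T]$ contribute $O(d+m)$ to $V$.

On $I_j=[\tau_j,\tau_{j+1}]$, equations \eqref{eq:sde} and \eqref{eq:b} give
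$$\int_{I_j}\Ht_t\dd B_t^\nu=(S^\nu_{\tau_j}-S^\nu_{\tau_{j+1}})-b_{\tau_j}+b_{\tau_{j+1}}-\int_{I_j}\Ht_tb_t\dd t-\int_{I_j}\Hc_t\dd B_t .$$
Take second moments under $\PP_\nu$, using the It\^o isometry on the left. For the drift integral, use Cauchy--Schwarz, \eqref{eq:trunc} and $|I_j|\lesssim\tau_j/L$. For the last integral, use $\PP_\nu\le e^u\PP$, the isometry under $\PP$, and \eqref{eq:trunc}. With $\beta_j=\tau_j\E_\nu\|b_{\tau_j}\|^2$, the result is
$$\int_{I_j}t\,\E_\nu\|\Ht_t\|_\Fr^2\dd t\lesssim\tau_j\big(\mathcal I(\tau_j)-\mathcal I(\tau_{j+1})\big)+\beta_j+\beta_{j+1}+L\int_{I_j}\E_\nu\|b_t\|^2\dd t+T^{-8}\int_{I_j}\frac{\mathrm{d}t}t .$$
Summation by parts and \eqref{eq:fisher} give
$$\sum_{j<n}\tau_j\big(\mathcal I(\tau_j)-\mathcal I(\tau_{j+1})\big)\le\tau_0\mathcal I(\tau_0)+\frac1L\sum_{j=1}^n\tau_j\mathcal I(\tau_j)\lesssim(d+u)\log T+\sum_{j\le n}\beta_j .$$
Hence $V\lesssim(d+m)\log T+uL+\sum_j\beta_j$ for every $\phi$. Finally, average over $\phi$. By a change of variables and \eqref{eq:b},
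$$\int_0^1\sum_j\beta_j\dd\phi=L\int\E_\nu\|b_t\|^2\dd t\le2uL .$$

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

We first record some facts that are also used in Appendix~\ref{app:transfer}. Put
$$\kappa=h^2L(d+mL)\log T .$$
By Example~\ref{ex:all}, $L\le2d+200m$, so $d+mL\lesssim(d+uL)\log^2T$. The hypothesis of Theorem~\ref{thm:sub} then gives $\kappa\log T\lesssim c(1+u)$. Since $1+u\le m\le(1+u)\log T$, we obtain, for $c$ small,
\begin{align}\label{eq:kappa}
\kappa+\sqrt{\kappa m}\lesssim\sqrt c\,(1+u),\qquad hL\le1 .
\end{align}
By \eqref{eq:grid}, $\omega(s)\le\min\{hs,s-t_j\}$ whenever $s>t_j$. Splitting the range at $s-t_j=ht_j$ gives
\begin{align}\label{eq:lag}
\int_{t_j}^{t_T}\frac{\omega(s)^2}{s^2(s-t_j)}\dd s\lesssim h^2\log T\qquad\text{for every }j .
\end{align}
Also, $0\le s-t<w(s)$ implies $s\le(1+1/L)t$. In particular, $a_k$ is supported in $J_k=[t_k,(1+1/L)t_k]\cap[t_1,t_T]$.

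\paragraph{The term $\rho$.} By the It\^o isometry under $\PP$ and \eqref{eq:trunc}, $\E_\nu\|\rho_t\|^2\le e^u\E\|\rho_t\|^2\lesssim T^{-8}/t$. Its integral is $O(T^{-8}\log T)$.

\paragraph{The term $g$.} Let $K(t,s)=\ind\{0\le s-t<w(s)\}/w(s)$. Then $\int K\dd t=1$ and
$$\int K^2\dd t=\frac1{w(s)}\le\frac{2L}s+\frac1{s-t_1}.$$
Split $g=g'+g''$ according to $\mathrm{d}B=\mathrm{d}B^\nu+b\dd s$. By the isometry under $\PP_\nu$, \eqref{eq:trunc} and \eqref{eq:lag},
$$\E_\nu\int\|g_t'\|^2\dd t=\int\frac{\omega(s)^2}{w(s)}\E_\nu\|\Ht_s\|_\Fr^2\dd s\lesssim h^2LV+h^2L(d+m)\log T .$$
By Cauchy--Schwarz,
$$\|g_t''\|^2\le L^2\int K(t,s)\frac{\omega(s)^2}{s^2}\dd s\cdot\int K(t,s)\|b_s\|^2\dd s .$$
The first integral is $O(h^2\log T)$, by the support of $K$, the bound on $1/w$ and \eqref{eq:lag}. Integrating in $t$ and using \eqref{eq:b} gives $\E_\nu\int\|g_t''\|^2\dd t\lesssim h^2L^2u\log T$.

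\paragraph{The terms $D_k$.} Split \eqref{eq:D} in the same way. Since $a_k(s)\le hs$ and $|J_k|\le t_k/L$,
$$\frac{L^2}{t_k^2}\E_\nu\|D_k\|^2\lesssim h^2L^2\int_{J_k}\Big(\E_\nu\|\Ht_s\|_\Fr^2+\frac Ls\,\E_\nu\|b_s\|^2\Big)\dd s .$$
For fixed $s$, the intervals $(t_{k-1},t_k]$ with $s\in J_k$ lie in $[(1-h)s/(1+1/L),\,s]$. Their total length is thus at most $(h+1/L)s\le2s/L$. So the sum in the lemma is $O(h^2L(V+uL))$.

Adding the three parts and applying Lemma~\ref{lem:V} gives the bound $O(h^2L(d+\log T+uL)\log T)$, which implies the claim.

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Fix $k$. All time integrals without limits in this section are over $[t_k,t_T]$. We realize $D_k$ as the endpoint of an adapted, absolutely continuous path. Define
$$v_t=-\int_t^{t_T}\frac{a_k(s)}{s-t_k}\Ht_s\dd B_s,\qquad G_t=\int_t^{t_T}v_s\dd s=-\int_t^{t_T}\frac{s-t}{s-t_k}\,a_k(s)\Ht_s\dd B_s .$$
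Then $G_{t_k}=D_k$, and both processes vanish outside $J_k$. Let
$$\Omega_k=\Big\{\Big|\int(v_t-H_tG_t)\cdot\mathrm{d}B_t\Big|+\frac12\int\|v_t\|^2\dd t+\frac{\|D_k\|^2}{2t_k}\le1+u\Big\}.$$
This event lies in $\mathcal F_{t_k}$, and the stated bound on $\|D_k\|$ holds on it.

\paragraph{Domination.} Let $\mathbb W$ be the law under which $x_{t_T}\sim p_{t_T}$ and $x$ is a driftless Brownian motion in decreasing time. By the symmetry of the heat kernel, $\mathrm{d}\PP/\mathrm{d}\mathbb W=p_{t_k}(x_{t_k})/p_{t_T}(x_{t_T})$ on $\mathcal F_{t_k}$. Apply \eqref{eq:girsanov} under $\mathbb W$, with the drift $\theta v$ and the functional $\varphi(x_{t_k})p_{t_k}(x_{t_k})/p_{t_T}(x_{t_T})$. Written under $\PP$, the inequality becomes
$$\E\big[\varphi(x_{t_k}+\theta D_k)\,e^{\Theta}\big]\le\E\varphi(x_{t_k}),$$
where
$$\Theta=\log\frac{p_{t_k}(x_{t_k}+\theta D_k)}{p_{t_k}(x_{t_k})}-\theta\int v_t\cdot(S_t\dd t+\mathrm{d}B_t)-\frac{\theta^2}2\int\|v_t\|^2\dd t .$$
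By \eqref{eq:tweedie}, $H_{t_k}\succeq-I_d/t_k$ at every point. Hence the logarithm is at least $\theta D_k\cdot S_{t_k}-\theta^2\|D_k\|^2/(2t_k)$. This step needs no upper bound on the Jacobian away from the trajectory. Integration by parts and \eqref{eq:sde} give
$$D_k\cdot S_{t_k}=\int v_t\cdot S_t\dd t+\int H_tG_t\cdot\mathrm{d}B_t .$$
Therefore
$$\Theta\ge-\theta\int(v_t-H_tG_t)\cdot\mathrm{d}B_t-\frac{\theta^2}2\int\|v_t\|^2\dd t-\frac{\theta^2\|D_k\|^2}{2t_k}.$$
On $\Omega_k$ this is at least $-(1+u)$. Together with $\PP_\nu\le e^u\PP$, this proves the domination inequality.

\paragraph{The probability of $\Omega_k$.} Let $n=16m$. For a bounded deterministic function $a$, consider $M=\int a(s)\Ht_s\dd B_s$. By It\^o's formula, the drift of $\|M\|^n$ is at most
$$\frac n2\|M\|^{n-2}a(s)^2\big(\|\Ht_s\|_\Fr^2+(n-2)\|\Ht_s\|_\op^2\big).$$
Use \eqref{eq:trunc} and H\"older's inequality, and integrate the resulting differential inequality for $(\E\|M\|^n)^{2/n}$. This gives
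$$(\E\|M\|^n)^{2/n}\lesssim L(d+mL)\int\frac{a(s)^2}{s^2}\dd s .$$
In particular $(\E\|G_t\|^n)^{2/n}\lesssim\kappa t_k/L$. By Minkowski's inequality, Fubini's theorem and \eqref{eq:lag},
$$\Big\|\int\|v_t\|^2\dd t\Big\|_{L^{n/2}(\PP)}\lesssim L(d+mL)\int\frac{a_k(s)^2}{s^2(s-t_k)}\dd s\lesssim\kappa .$$
Since $|J_k|\le t_k/L$ and $\|\Ht_t\|_\op\le L/t_k$, the variables $\int\|\Ht_tG_t\|^2\dd t$ and $\|D_k\|^2/t_k$ also have $L^{n/2}(\PP)$ norm $O(\kappa)$. By Cauchy--Schwarz and \eqref{eq:trunc}, $\E\int\|\Hc_tG_t\|^2\dd t\lesssim\kappa e^{-8m}$. Markov's inequality now shows that, outside an event of probability $O(e^{-8m})$,
$$\int\big(\|v_t\|^2+\|v_t-H_tG_t\|^2\big)\dd t+\frac{\|D_k\|^2}{t_k}\le C\kappa .$$
By the exponential martingale inequality, the probability that this bound holds while $|\int(v_t-H_tG_t)\cdot\mathrm{d}B_t|>\sqrt{16C\kappa m}$ is at most $2e^{-8m}$. For $c$ small, \eqref{eq:kappa} then gives $\PP(\Omega_k^{\rm c})\lesssim e^{-8m}$.

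\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

This proof uses Lemma~\ref{lem:change} and \eqref{eq:sde}--\eqref{eq:U0}, none of which needs the hypothesis of Theorem~\ref{thm:sub}. Let $\E_x$ denote expectation for the forward Brownian motion started from $x_{t_1}=x$. Define
$$\Gamma(x)=\E_x\Big[\log\frac{p_{t_1}(x)}{p_{t_T}(x_{t_T})}-\sum_{k=2}^T\Big(S_{t_k}\cdot(x_{t_{k-1}}-x_{t_k})-\frac{\eta_k}2\|S_{t_k}\|^2\Big)\Big],\qquad M_x(t)=d+\E_xQ_t .$$

\begin{lemma}\label{lem:elbo}
There is a nonnegative measure $\pi$ on $[t_1,t_T]$, of total mass $O(h\log T)$, such that $\Gamma(x)\le\int M_x(t)\,\pi(\mathrm{d}t)$ for every $x$.
\end{lemma}

\begin{proof}
Put $\iota_t(y)=-\log\big((2\pi t)^{d/2}p_t(y)\big)$. Bayes' rule gives
\begin{align}\label{eq:iota}
\E\big[e^{\|W_t\|^2/(2t)}\mid x_t=y\big]=e^{\iota_t(y)},\qquad\text{and hence}\qquad Q_t(y)\le2\iota_t(y).
\end{align}
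Since $\iota_t$ grows at most quadratically, all posterior moments grow at most polynomially in $y$. This justifies the differentiations and Gaussian integrations by parts below.

Let $\Phi(t)=\E_x\log p_t(x_t)$. By the heat equation, $\Phi'(t)=\E_x[\tr\,H_t+\|S_t\|^2/2]$. So $|\Phi'(t)|\le M_x(t)/t$ by \eqref{eq:tweedie}. Gaussian integration by parts gives $\E_x[S_{t_k}\cdot(x_{t_k}-x_{t_{k-1}})]=\eta_k\E_x\tr\,H_{t_k}$. Therefore
\begin{align}\label{eq:riemann}
\Gamma(x)=\Phi(t_1)-\Phi(t_T)+\sum_{k=2}^T\eta_k\Phi'(t_k)=\int\omega(t)\Phi''(t)\dd t .
\end{align}

We next bound $\Phi''$ from below. Write $\sigma=t-t_1$ and $x_t=x+\sqrt\sigma Z$ with $Z\sim\mathcal N(0,I_d)$. Expanding the Gaussian kernel gives
$$\Phi(t)=-\frac d2\log(2\pi t)-\frac{d\sigma}{2t}+\Psi\big(a(t),\beta(t)\big),\qquad a(t)=\frac{\sqrt\sigma}t,\qquad\beta(t)=\frac1t,$$
where
$$\Psi(a,\beta)=\E_Z\log\int\exp\Big(aZ\cdot(x_0-x)-\frac\beta2\|x_0-x\|^2\Big)\,p_{\mathsf{data}}(\mathrm{d}x_0).$$
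The first two terms of $\Phi$ are convex in $t$. The function $\Psi$ is jointly convex, being an average of log-partition functions. Hence $\Phi''\ge a''\,\partial_a\Psi+\beta''\,\partial_\beta\Psi$.

At $(a(t),\beta(t))$, the Gibbs measure in $\Psi$ is the posterior of $X_0$ given $x_t$. Gaussian integration by parts gives $\partial_a\Psi=at\,\E_x\tr\,\Sigma_t$. The inequality $\|x_0-x\|^2\le2\|x_0-x_t\|^2+2\sigma\|Z\|^2$ gives $|\partial_\beta\Psi|\le tM_x(t)$. Since $|a''|\lesssim a/\sigma^2$ and $\beta''=2/t^3$, we conclude that
\begin{align}\label{eq:semiconvex}
\Phi''(t)+\frac{CM_x(t)}{t(t-t_1)}\ge0 .
\end{align}

Let $\overline\omega(t)=\min\{t-t_1,ht\}$. Then $\omega\le\overline\omega$ and $0\le\overline\omega'\le\overline\omega/(t-t_1)$. By \eqref{eq:riemann}, \eqref{eq:semiconvex} and integration by parts,
$$\Gamma(x)\le\int\overline\omega(t)\Big(\Phi''(t)+\frac{CM_x(t)}{t(t-t_1)}\Big)\dd t\le hM_x(t_T)+(C+1)\int\frac{\overline\omega(t)}{t(t-t_1)}M_x(t)\dd t .$$
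The total weight is $O(h\log T)$, since $\int\min\{1/t,\,h/(t-t_1)\}\dd t\lesssim h\log T$.
\end{proof}

\paragraph{Part (b).} With exact scores, writing out the transition densities of \eqref{eq:em} gives
$$\widehat p(x)=\E_x\Big[\gamma(x_{t_T})\exp\sum_{k=2}^T\Big(S_{t_k}\cdot(x_{t_{k-1}}-x_{t_k})-\frac{\eta_k}2\|S_{t_k}\|^2\Big)\Big].$$
By Jensen's inequality, $\ell(x)\le\Gamma(x)+\E_xI$. The term $\E_xI$ is at most the divergence in \eqref{eq:initpoint}. By Cauchy--Schwarz,
$$\frac{\|x+\sqrt\sigma Z-x_0\|^2}t\le\frac{\|x-x_0\|^2}{t_1}+\|Z\|^2,$$
so $\iota_t(x_t)\le\iota_{t_1}(x)+\|Z\|^2/2$. Then \eqref{eq:iota} gives $M_x(t)\le2d+2\iota_{t_1}(x)$. Since $\iota_{t_1}(x)=\iota(\sqrt{\alpha_1}\,x)$, Lemma~\ref{lem:elbo} proves (b).

\paragraph{Part (a).} For processes $f,f'$, write $\langle f,f'\rangle=\E_\nu\int f_t\cdot f'_t\dd t$ and $|f|^2=\langle f,f\rangle$. On $(t_{k-1},t_k]$ let $\zeta_t=S_t-S_{t_k}$ and $\chi_t=\widehat S_k(x_{t_k})-S_{t_k}$. Then
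$$U^\circ=\zeta-\chi,\qquad |\zeta|<\infty,\qquad |\chi|^2\le c_1\varepsilon_u^2\log T,\qquad |b|^2\le2u .$$
It\^o's formula gives $\log\big(p_{t_1}(x_{t_1})/p_{t_T}(x_{t_T})\big)=\Lambda(S)$. It follows that the bracket in the definition of $\Gamma$ equals $\Lambda(\zeta)$. By \eqref{eq:b}, Lemma~\ref{lem:elbo} and \eqref{eq:Qnu},
$$\langle\zeta,b\rangle+\tfrac12|\zeta|^2=\E_\nu\Gamma\le\overline\Gamma\coloneqq Ch(d+u)\log T .$$
In particular $|\zeta|^2\lesssim\overline\Gamma+u$. By Lemma~\ref{lem:change} and Jensen's inequality,
\begin{align*}
\E_\nu\ell-\init(\nu)&\le\langle\zeta-\chi,b\rangle+\tfrac12|\zeta-\chi|^2\\
&\le\overline\Gamma+|\chi|\big(|b|+|\zeta|\big)+\tfrac12|\chi|^2\lesssim\overline\Gamma+|\chi|^2+\sqrt u\,|\chi| .
\end{align*}
This proves (a).

\section{Proof of lower bounds (Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{Part (a).} Here $X_k\sim\mathcal N(0,I_d)$ and $s_k^\star(x)=-x$. So $Y_k\sim\mathcal N(0,v_kI_d)$, where $v_T=1$ and
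$$v_{k-1}-1=\alpha_k(v_k-1)+\frac{(1-\alpha_k)^2}{\alpha_k}.$$
Solving the recursion and applying Cauchy--Schwarz,
$$a\coloneqq v_1-1=\sum_{k=2}^T\frac{\ab_{k-1}(1-\alpha_k)^2}{\alpha_1\alpha_k}\ge\sum_{k=2}^T(\ab_{k-1}-\ab_k)^2\ge\frac{(\ab_1-\ab_T)^2}T\ge\frac1{4T}.$$
Thus $p_{Y_1}(0)/p_{X_1}(0)=(1+a)^{-d/2}\le e^{-cd/T}$. A Gaussian integral gives
$$\Ren_q(p_{X_1}\Vert p_{Y_1})=\frac d2\cdot\frac{q\log(1+a)-\log(1+qa)}{q-1}=\frac d2\int_0^a\frac{qs}{(1+s)(1+qs)}\dd s,$$
and the last expression is also valid for $q=1$. For $q\le T$, restricting the integral to $s\le1/(4T)$ gives the claim.

\paragraph{Part (b).} Here $S_t(y)=(\tanh(y/t)-y)/t$, so $|S_t(y)|\le2|y|/t_1^2$ for $t\ge t_1$. Let $A=[-r,r]$ with $r=t_1^2/(2\sqrt{t_T})$. If $y_k\in A$, the drift in \eqref{eq:em} has size at most $\eta_k/\sqrt{t_T}\le\sqrt{\eta_k}$. The set $A$ contains an interval of length $\min\{r,\sqrt{\eta_k}\}$ with endpoint $y_k$. Hence $y_{k-1}\in A$ whenever $Z_k'$ falls in a certain subinterval of $[-2,2]$ of length $\min\{r/\sqrt{\eta_k},1\}$. By \eqref{eq:grid}, this has probability at least $T^{-C}$. Likewise $\gamma(A)\ge T^{-C}$. Therefore $\widehat p(A)\ge e^{-CT\log T}$.

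On the other hand, $r\le1/2$ and $t_1\le2T^{-c_0}$, so $p(A)\le e^{-1/(8t_1)}\le e^{-T^{c_0}/16}$. H\"older's inequality gives
$$\Ren_q(\widehat p\Vert p)\ge\frac q{q-1}\log\widehat p(A)-\log p(A),$$
which completes the proof.

\section{Proof of Examples}\label{app:examples}

\paragraph{Proof of Examples~\ref{ex:all}, \ref{ex:lc} and \ref{ex:prod}.} By \eqref{eq:tweedie}, $t\|H_t\|_\op\le\max\{1,Q_t\}$, so \eqref{eq:Qtail} gives Example~\ref{ex:all}. If the target is log-concave, so is $p_t$, and then $-I_d\preceq tH_t\preceq0$. If the coordinates are independent, then $H_t$ is diagonal. Example~\ref{ex:prod} follows from Example~\ref{ex:all} in dimension one and a union bound.

\paragraph{Proof of Example~\ref{ex:gmm}.} Write $p_t=\sum_{i=1}^N\pi_if_i$, where $f_i$ is a Gaussian density with precision matrix $A_i\preceq I_d/t$. Put $r_i=\pi_if_i/p_t$ and $\psi_{ij}=\nabla\log(f_i/f_j)$. Differentiating twice gives
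$$H_t=-\sum_ir_iA_i+\frac12\sum_{i,j}r_ir_j\,\psi_{ij}\psi_{ij}^\top .$$
Hence $t\|H_t\|_\op\le1+16F$, where $F=\sum_{i,j}r_ir_j\,t\|\psi_{ij}\|^2/32$. We claim that
\begin{align}\label{eq:pair}
\int_{\mathbb{R}^d}\sqrt{f_if_j}\,\exp\big(t\|\psi_{ij}\|^2/32\big)\le1 .
\end{align}
Given this, Jensen's inequality and the bound $p_tr_ir_j\le\sqrt{\pi_i\pi_jf_if_j}$ show that $\E e^F\le(\sum_i\sqrt{\pi_i})^2\le N$. Markov's inequality then proves the example.

To prove \eqref{eq:pair}, let $A=(A_i+A_j)/2$. Since $A\preceq I_d/t$, we have $t\|\psi_{ij}\|^2\le\psi_{ij}^\top A^{-1}\psi_{ij}$. Make an affine change of variables that turns $\sqrt{f_if_j}$ into a multiple of the standard Gaussian density and diagonalizes both precision matrices. In the new variables, $\psi_{ij}^\top A^{-1}\psi_{ij}$ is the squared norm of the gradient of $\log(f_i/f_j)$, and the integral factorizes over coordinates.

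In one coordinate, the two densities are proportional to $\exp(-(1\pm\lambda)z^2/2\pm vz)$ for some $|\lambda|<1$ and $v\in\mathbb{R}$. Their geometric mean is the standard Gaussian density times $(1-\lambda^2)^{1/4}e^{-v^2/(2(1-\lambda^2))}$. The squared derivative of their log-ratio is $4(v-\lambda z)^2\le8v^2+8\lambda^2z^2$. So the corresponding factor is at most
$$(1-\lambda^2)^{1/4}e^{-v^2/2}\cdot e^{v^2/4}(1-\lambda^2/2)^{-1/2}\le1 .$$
This proves \eqref{eq:pair}.

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2024)]{ac}
J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem[Arnaudon et~al.(2006)]{atw}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques}, 130(3):223--233, 2006.

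\bibitem[Benton et~al.(2024)]{benton}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.

\bibitem[Beyler and Bach(2025)]{beyler}
E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

\bibitem[Chen et~al.(2023)]{chen23}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem[Chen et~al.(2026a)]{fors}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem[Chen et~al.(2026b)]{settling}
F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

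\bibitem[Ho et~al.(2020)]{ho}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Jain and Zhang(2025)]{jain}
N.~Jain and T.~Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv preprint, 2025.

\bibitem[Jiao et~al.(2025)]{jzl}
Y.~Jiao, Y.~Zhou, and G.~Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.

\bibitem[Kong et~al.(2023)]{kong}
X.~Kong, R.~Brekelmans, and G.~Ver~Steeg. Information-theoretic diffusion. arXiv:2302.03792, 2023.

\bibitem[Li and Yan(2024)]{liyan}
G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.

\bibitem[Liu et~al.(2026)]{liu}
W.~Liu, S.~Mazuelas, G.~Yu, R.~Liao, L.~Wang, and Y.~Shen. Convergence of denoising diffusion probabilistic models: A R\'enyi divergence perspective. arXiv:2610.24984, 2026.

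\bibitem[Wang and Zhang(2026)]{wangzhang}
S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\end{thebibliography}

\end{document}
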